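# Clustering Lines in High Dimensional Space: A Short Proof for Any Fixed Number of Centers

Claude

*Autonomous unpublished manuscript*

In the $k$-center problem for lines, we are given $n$ lines in $\mathbb{R}^d$ and seek $k$ balls of the least common radius such that each line meets one of them. Gao, Langberg and Schulman gave a randomized quasilinear-time $(2+\varepsilon)$-approximation for $k=2,3$. We give a short, self-contained proof of a stronger statement: for all fixed $k$ and $\varepsilon$, a $(1+\varepsilon)$-approximation can be found deterministically in time $O(nd+n\log n)$.

The proof rests on the triangle inequality for the *directions* of lines. This yields a Helly-type theorem by a brief induction on $k$, and no dynamic data structures are needed.

## 1. INTRODUCTION

We say that points $x_1,\dots,x_k\in\mathbb{R}^d$ *cover* a set of lines $\mathcal L$ *with radius* $r$ if each line of $\mathcal L$ is within distance $r$ of some $x_i$. The $k$-center problem asks for a cover of least radius, and an $\alpha$-approximation is a cover whose radius is at most $\alpha$ times the optimum.

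The problem comes from the analysis of incomplete data, where a record with one unknown degree of freedom is a line [Gao et al. 2008; 2010]. In that setting both $n=|\mathcal L|$ and $d$ are large, so the running time should be close to the input size $nd$.

**Algorithmic results.** Our purpose is to give a simpler proof of the main theorem of [Gao et al. 2010].

THEOREM 1.1 (Gao, Langberg and Schulman). *Let $\varepsilon>0$. A randomized algorithm finds a $(2+\varepsilon)$-approximate $k$-center of $n$ lines in $\mathbb{R}^d$ in time*

$$O\Big(nd\log\tfrac1\varepsilon+n\log n\log\tfrac1\varepsilon\Big)\ \text{ if }k=2,\qquad O\Big(nd\log\tfrac1\varepsilon+\tfrac1\varepsilon\, n\log^2 n\log\tfrac1\varepsilon\Big)\ \text{ if }k=3.$$

As usual, $\log\frac1\varepsilon$ is read as being at least $1$. Our argument treats all values of $k$ alike and proves the following.

THEOREM 1.2. *For every fixed $k\ge1$ and $\varepsilon\in(0,1]$, a deterministic algorithm finds a $(1+\varepsilon)$-approximate $k$-center of $n$ lines in $\mathbb{R}^d$ in time $O(nd+n\log n)$.*

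Taking $\varepsilon=1$ and $k\in\{2,3\}$ gives a $2$-approximation in time $O(nd+n\log n)$, with an absolute implied constant. This proves Theorem 1.1, including its dependence on $\varepsilon$. Theorem 1.2 also answers the question in [Gao et al. 2010] of whether quasilinear time is possible for $k\ge4$. The implied constant is $2^{O(k^2\varepsilon^{-2}\log(2k/\varepsilon))}$. It is very large even for $k=3$, and we make no claim of practicality.

**A Helly-type theorem for centers on lines.** Our main tool says that, once each center is confined to a line, a bounded number of input lines can stand in for all of them. Throughout, $\delta$ is the reciprocal of an integer that is at least $4$.

THEOREM 1.3. *Let $A_1,\dots,A_k$ be lines in $\mathbb{R}^d$, let $\mathcal L$ be a finite set of lines, and let $r\ge0$. There is a set $W_r\subseteq\mathcal L$ of size $(k/\delta)^{O(k)}$ such that any points $x_1\in A_1,\dots,x_k\in A_k$ that cover $W_r$ with radius $r$ also cover $\mathcal L$ with radius $(1+2\delta)r$.*

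**Our contribution.** The proof in [Gao et al. 2010] has three substantial parts: (i) a Helly-type theorem for arbitrary axis-parallel crosses in the plane, proved by a case analysis of four staircases; (ii) dynamic data structures that maintain its witness; and (iii) a separate randomized coreset algorithm that estimates the optimal radius.

We use none of these. The new observation is Lemma 3.1: if the input lines are grouped by the $A_j$ nearest to them in direction, then every nonempty subset of a group contains a line that is, up to a factor of $3$, the steepest with respect to all the $A_i$ at once. This gives Theorem 1.3 in place of (i). The witness is computed by a constant number of linear scans, which removes (ii). A binary search on these same scans replaces (iii). We do not reprove the theorem on arbitrary crosses, since clustering does not require it.

**Related work.** We know of no earlier alternative proof of Theorem 1.1. The closest later result is that of Lee and Schulman [2013], who obtain a $(1+\varepsilon)$-approximate $k$-center of $\Delta$-dimensional flats in time $2^{O(\Delta k\log k(1+1/\varepsilon^2))}nd$. Their flats must be axis-parallel, so the result does not imply Theorem 1.1. For the $k$-means objective, see [Marom and Feldman 2019] on arbitrary lines, and [Eiben et al. 2021; Braverman et al. 2021] on axis-parallel flats.

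**Comparison with earlier techniques.** Several ideas below are borrowed, although we prove everything we use. From [Gao et al. 2010] we take the confinement of centers to lines, formula (1), and the use of a small witness to find better confining lines. Theorem 1.3 is a certificate in the spirit of [Agarwal et al. 2005], and induction on $k$ is a familiar way to build such certificates. Lemma 4.1 is an instance of parametric search [Megiddo 1983]. Guessing the cluster of a badly served item follows [Bădoiu et al. 2002], and improving a flat in bounded steps follows [Har-Peled and Varadarajan 2002]. The decrease in squared distance in Lemma 4.2 is the classical relaxation argument [Agmon 1954].

**Organization.** Section 2 fixes notation and outlines the algorithm. Theorem 1.3 is proved in Section 3, and Theorem 1.2 in Section 4.

## 2. PRELIMINARIES AND OUTLINE OF THE ALGORITHM

Each line is given by a point and a direction. We work in the real RAM with square roots. In running times and in the notation $O(1)$, the implied constants depend only on $k$ and $\delta$.

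**Angles.** For lines $\ell,\ell'$ with unit direction vectors $u,v$, let $s(\ell,\ell')$ be the sine of the angle between them. In terms of the Frobenius norm,

$$s(\ell,\ell')=\sqrt{1-\langle u,v\rangle^2}=\tfrac1{\sqrt2}\,\|uu^{T}-vv^{T}\|_F .$$

Hence $s$ satisfies the triangle inequality.

**Axes.** The algorithm maintains $k$ lines $A_1,\dots,A_k$, called *axes*. They need not be distinct or belong to $\mathcal L$. Write $A_i(t)=A_i(0)+tu_i$ with $|u_i|=1$, and put $s_i(\ell)=s(A_i,\ell)$.

Given a line $\ell$, choose $o\in\ell$ and let $P$ be the projection onto the orthogonal complement of its direction. Then $\operatorname{dist}(A_i(t),\ell)=|P(A_i(0)-o)+tPu_i|$ and $|Pu_i|=s_i(\ell)$. Consequently there are numbers $h_i(\ell)$ and $\tau_i(\ell)$ with

$$\operatorname{dist}(A_i(t),\ell)^2=h_i(\ell)^2+s_i(\ell)^2\,(t-\tau_i(\ell))^2, \tag{1}$$

and moreover

$$|\operatorname{dist}(x,\ell)-\operatorname{dist}(y,\ell)|\le s_i(\ell)\,|x-y|\qquad\text{for all }x,y\in A_i. \tag{2}$$

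We compute the coefficients in (1), for all $i$ and all $\ell\in\mathcal L$, in time $O(nd)$. From then on we represent a point of an axis by its parameter $t$, so each distance costs $O(1)$.

**Small instances.** For $W\subseteq\mathcal L$, let $\rho(W)$ be the least radius with which points $x_1\in A_1,\dots,x_k\in A_k$ can cover $W$. If $|W|=O(1)$, then $\rho(W)$ and an optimal cover can be found in time $O(1)$.

Indeed, once lines are assigned to centers, each center should minimize a maximum of functions of the form (1). We may ignore the constant functions, and take $t=0$ if no others remain. Otherwise the minimum is attained at the vertex of one parabola or at a crossing of two distinct parabolas. This leaves $O(|W|^2)$ candidates on each axis, and we try all $k$-tuples of them.

**Outline.** The algorithm alternates two steps. Step 1 finds nearly optimal centers on the current axes, together with a witness of size $O(1)$ showing that these axes allow nothing much better. Step 2 uses the witness to list $O(1)$ ways of changing one axis. Unless the centers are already good enough, one of these changes brings an axis markedly closer to its optimal center. Trying all changes to a bounded depth therefore suffices.

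## 3. HELLY THEOREM FOR CENTERS ON LINES

Fix the axes. Partition $\mathcal L$ into groups $\mathcal L_1,\dots,\mathcal L_k$ by placing each $\ell$ in a group $\mathcal L_j$ for which $s_j(\ell)$ is smallest. The *pivot* of a nonempty set $C\subseteq\mathcal L_j$ is the line $m\in C$ that maximizes $s_j(m)$, with ties broken by input order.

LEMMA 3.1. *If $m$ is the pivot of $C\subseteq\mathcal L_j$, then $s_i(\ell)\le3s_i(m)$ for every $\ell\in C$ and every $i$.*

PROOF. We have $s_j(\ell)\le s_j(m)$ because $m$ is the pivot, and $s_j(m)\le s_i(m)$ because $m\in\mathcal L_j$. Hence

$$s(A_i,\ell)\le s(A_i,m)+s(m,A_j)+s(A_j,\ell)\le 3s_i(m).\qquad\square$$

A grid that is fine enough for the pivot is thus fine enough for all of $C$. Define

$$G_i(m,r)=\Big\{A_i\Big(\tau_i(m)+\frac{z\,\delta r}{3s_i(m)}\Big)\ :\ z\in\mathbb Z,\ |z|\le 3/\delta\Big\}$$

if $s_i(m)>0$, and $G_i(m,r)=\{A_i(0)\}$ otherwise.

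Suppose that $x=A_i(t)$ is within distance $r$ of $m$. By (1), $s_i(m)\,|t-\tau_i(m)|\le r$, so some $y\in G_i(m,r)$ satisfies $s_i(m)\,|x-y|\le\delta r/3$. For this $y$, Lemma 3.1 and (2) give

$$|\operatorname{dist}(x,\ell)-\operatorname{dist}(y,\ell)|\le\delta r\qquad\text{for all }\ell\in C. \tag{3}$$

PROOF. **(of Theorem 1.3)** For a subset $C$ of one group and a set $I\subseteq\{1,\dots,k\}$, we define $W_r(C,I)\subseteq C$ recursively. It is empty if $C$ is empty. Otherwise let $m$ be the pivot of $C$, and set

$$C_y=\{\ell\in C:\operatorname{dist}(y,\ell)>(1+\delta)r\},$$

$$W_r(C,I)=\{m\}\ \cup\ \bigcup_{i\in I}\ \bigcup_{y\in G_i(m,r)}W_r\big(C_y,\,I\setminus\{i\}\big). \tag{4}$$

We show by induction on $|I|$ that if points $x_i\in A_i$ $(i\in I)$ cover $W_r(C,I)$ with radius $r$, then they cover $C$ with radius $(1+2\delta)r$.

We may assume $C\ne\emptyset$. Then some $x_i$ is within distance $r$ of the pivot $m$; in particular, the case $I=\emptyset$ is vacuous. Choose $y\in G_i(m,r)$ satisfying (3) for $x=x_i$. Every line of $C\setminus C_y$ is then within distance $(1+2\delta)r$ of $x_i$, while every line of $C_y$ is at distance greater than $r$ from $x_i$. The set $W_r(C_y,I\setminus\{i\})\subseteq C_y$ must therefore be covered with radius $r$ by the remaining points. By induction, those points cover $C_y$ with radius $(1+2\delta)r$. This completes the induction.

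Now take $W_r=\bigcup_j W_r(\mathcal L_j,\{1,\dots,k\})$. The recursion has depth at most $k$, and each call makes at most $k(6/\delta+1)$ further calls. There are thus $(k/\delta)^{O(k)}$ calls, each contributing at most one line. $\square$

Each call scans its set $C$ a constant number of times. Given the coefficients in (1), we can therefore compute $W_r$ in time $O(n)$.

## 4. THE $k$-CENTER PROBLEM

Step 1 applies Theorem 1.3 without knowing the right radius in advance.

LEMMA 4.1 (STEP 1). *Given the axes, one can find in time $O(nd+n\log n)$ a set $W\subseteq\mathcal L$ of size $(k/\delta)^{O(k)}$, the value $R=\rho(W)$, and $k$ points that cover $\mathcal L$ with radius $(1+2\delta)R$.*

PROOF. Call $r$ *low* if $\rho(W_r)>r$, and *high* otherwise. After computing the coefficients in (1), we can test any given $r$ in time $O(n)$. We maintain an open interval $(a,b)$, initially $(0,\infty)$, such that $a$ is zero or low, and $b$ is infinite or high. We shrink it in $k$ rounds, one for each level of the recursion (4), until $W_r$ is the same for all $r\in(a,b)$.

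Suppose that the arguments $(C,I)$ of all calls down to some level are the same for all $r\in(a,b)$, as they are at the top level. Then the pivots of these calls are fixed as well, and the parameter of each of their grid points $y$ is an affine function of $r$. By (1), each of the $O(n)$ tests "$\ell\in C_y$" at this level is decided by the sign of a known polynomial in $r$ of degree at most two.

Sort $a$, $b$ and the distinct roots in $(a,b)$ of those polynomials that are not identically zero. Perform a binary search on this list: the middle element replaces $a$ if it is low, and replaces $b$ if it is high. This preserves the invariant, and requires no monotonicity of "low" and "high". After $O(\log n)$ tests, $a$ and $b$ are consecutive in the list. Every polynomial now has constant sign on $(a,b)$, so the calls at the next level are fixed. The round takes time $O(n\log n)$.

After $k$ rounds, $W_r$ equals one set $W'$ for all $r\in(a,b)$. Let $W=W_a\cup W'\cup W_b$, omitting $W_b$ if $b=\infty$, and let $R=\rho(W)$. Then $R\ge\rho(W_a)\ge a$, so $r=\min\{R,b\}$ lies in $[a,b]$, and $W_r\subseteq W$.

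We have $\rho(W_r)\le r$: if $r=R$ this follows from $W_r\subseteq W$, and if $r=b$ it holds because $b$ is high. By Theorem 1.3, an optimal cover of $W_r$ by points on the axes covers $\mathcal L$ with radius $(1+2\delta)r\le(1+2\delta)R$. $\square$

Let $W$ and $R$ be the output of Step 1, and put $\eta=\delta R/2$. For each $i$ and each $\ell\in W$, the affine hull of $A_i\cup\ell$ has dimension at most $3$. Compute an orthonormal basis $E(i,\ell)$ of its direction space, in time $O(d)$. A *move* chooses $i$ and $\ell\in W$, and replaces $A_i$ by one of the lines

$$\ell\qquad\text{or}\qquad A_i\pm\eta e,\quad e\in E(i,\ell).$$

There are at most $7k|W|$ moves.

LEMMA 4.2 (STEP 2). *Suppose that $c_1,\dots,c_k\in\mathbb{R}^d$ cover $\mathcal L$ with radius $r^*<(1-\delta)R$. Then some move replaces an axis $A_i$ by a line $A_i'$ such that either*

*(i) $\operatorname{dist}(c_i,A_i)>r^*$ and $\operatorname{dist}(c_i,A_i')\le r^*$, or*

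*(ii) $\operatorname{dist}(c_i,A_i)\le r^*$ and $\operatorname{dist}(c_i,A_i')^2<\operatorname{dist}(c_i,A_i)^2-(\delta r^*/2)^2$.*

PROOF. Let $p_j$ be the projection of $c_j$ onto $A_j$. Since $\rho(W)=R>0$, some $\ell\in W$ is at distance at least $R$ from all of $p_1,\dots,p_k$. Choose $i$ with $\operatorname{dist}(c_i,\ell)\le r^*$. If $\operatorname{dist}(c_i,A_i)>r^*$, then $A_i'=\ell$ satisfies (i).

Otherwise, let $q$ and $q'$ be the projections of $p_i$ and $c_i$ onto $\ell$. Put $u=(q-p_i)/|q-p_i|$ and $w=c_i-p_i$. Since $u$ is orthogonal to $\ell$,

$$\langle w,u\rangle=\langle q-p_i,u\rangle+\langle c_i-q',u\rangle\ge R-r^*>\delta R=2\eta .$$

The unit vector $u$ lies in the span of $E(i,\ell)$, and the absolute values of its coordinates in that basis sum to at most $\sqrt3<2$. Hence $\langle w,e\rangle>\eta$ for some $e\in\pm E(i,\ell)$. The line $A_i'=A_i+\eta e$ contains $p_i+\eta e$, so

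$$\operatorname{dist}(c_i,A_i')^2\le|w-\eta e|^2=|w|^2-2\eta\langle w,e\rangle+\eta^2<|w|^2-\eta^2 .$$

As $|w|=\operatorname{dist}(c_i,A_i)$ and $\eta>\delta r^*/2$, this gives (ii). $\square$

PROOF. **(of Theorem 1.2)** Let $\delta=1/\lceil4/\varepsilon\rceil$ and $T=k(1+4/\delta^2)$. Start from arbitrary axes and explore the tree of all sequences of at most $T$ moves, running Step 1 at every node. Return the centers found at a node with the smallest value of $R$. The tree has $O(1)$ nodes, so the running time is $O(nd+n\log n)$.

Let $c_1,\dots,c_k$ be any cover of $\mathcal L$, and let $r^*$ be its radius. Starting from the root, follow the move given by Lemma 4.2 as long as $r^*<(1-\delta)R$. Consider the moves that change the $i$-th axis. After any one of them, $\operatorname{dist}(c_i,A_i)\le r^*$, so at most one is of type (i). Each move of type (ii) reduces $\operatorname{dist}(c_i,A_i)^2\in[0,(r^*)^2]$ by more than $(\delta r^*/2)^2$, so there are fewer than $4/\delta^2$ of these, and none if $r^*=0$.

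The path therefore stops after fewer than $T$ moves, at a node where $(1-\delta)R\le r^*$. By Lemma 4.1, the returned centers cover $\mathcal L$ with radius at most

$$\frac{1+2\delta}{1-\delta}\,r^*\le(1+4\delta)\,r^*\le(1+\varepsilon)\,r^*,$$

where the first inequality uses $\delta\le1/4$. $\square$

To obtain the constant stated in the Introduction, note that the tree has $(k/\delta)^{O(kT)}$ nodes and that each node costs $(k/\delta)^{O(k^2)}(nd+n\log n)$.

## 5. CONCLUSIONS AND FUTURE WORK

Distances between lines obey no triangle inequality, but angles between them do. This is enough to cluster lines in quasilinear time, with any fixed number of centers and to any fixed accuracy.

It would be useful to reduce the constants, which are exponential in both $k$ and $1/\varepsilon$. It is also natural to ask what can replace Lemma 3.1 for flats of higher dimension, whose relative orientation is no longer described by a single angle.
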